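# Funnel MPC for anharmonic port-Hamiltonian systems with lossless internal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output tracking with prescribed error bounds for nonlinear port-Hamiltonian systems of relative degree one with constant structure matrices and lossless internal dynamics. The internal energy is asymptotically weighted homogeneous, and a Lie bracket condition holds. Such internal dynamics are never bounded-input bounded-state stable. We introduce a nonresonance condition on the reference that involves only the unforced zero dynamics. It makes funnel MPC initially and recursively feasible, with bounded state, in every funnel that is bounded away from zero. The horizon and the control bound must be large, and either the time shift is close to the horizon or the cost includes the stored energy. If the internal frequencies scale with a nonzero power of the energy and one of three structural conditions holds, then the only obstruction to tracking in all such funnels is a drift of the linear Casimir functions. In particular, a free undamped chain with quartic spring potentials, pushed at one end, can follow every bounded Lipschitz velocity reference with bounded force and energy. This is false for linear springs. An example shows that preview of the reference is in general indispensable.

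## I. Introduction

Port-Hamiltonian models describe a physical system through the storage, exchange and dissipation of energy [2]. The product of input and output is the supplied power, which makes it a natural cost in optimal control [3].

Funnel control [4] and funnel MPC [5], [6] keep the tracking error inside a prescribed time-varying ball. Their standard theory requires that bounded outputs produce bounded internal states. Könitzer, Kirchhoff and Berger [1] pointed out that port-Hamiltonian systems often violate this requirement. They proposed funnel MPC with an energy supply cost and proved its feasibility for linear systems, integrable funnels, and references to which the internal dynamics have a bounded response. Other work on unstable internal dynamics treats linear non-minimum phase systems [7] and a particular manipulator [8]. For passive linear systems, global bounds are obtained in [9] under an additional strict dissipativity assumption.

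Which references can be tracked when the internal dynamics are nonlinear and undamped? The variation of constants formula used in [1] is then unavailable. The forced internal motion may be chaotic, and its energy may grow through autoresonance [10] or Fermi acceleration [11]. The controller can influence this motion only through the tracking error, which may be far smaller than the reference.

In this note we consider lossless internal dynamics with a weighted homogeneous limit at high energy that satisfies a bracket condition. The funnels are bounded away from zero, as in [5] and in contrast to [1]. We prove three things.

1. Funnel MPC succeeds for every reference that does negligible work, in the phase space mean, on the *unforced* internal oscillations of high energy (Theorem V.4). This needs a long horizon and a large control bound. For the cost of [1], the time shift must be close to the horizon. Any time shift is allowed if the stored energy is added to the cost.
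2. Let the system be anharmonic, meaning that its frequencies scale with a nonzero power of the energy. Suppose that the port does not act on the linear Casimir functions, or the energy is exactly homogeneous, or there is one nondegenerate internal degree of freedom. Then a reference can be tracked in every funnel if, and only if, it does not make these Casimir functions drift (Theorem VI.2). Without these additional hypotheses, all periodic references of mean zero can be tracked for almost every period (Theorem VI.3).
3. For one system in this class and a suitable initial state, funnel MPC solves a family of tracking problems that no controller without preview can solve (Proposition VII.1).

No integrability, ergodicity or smallness of the reference is assumed.

The main tool is the volume growth of reachable sets. We take this idea from Burago, Ivanov and Novikov [12], [13], who treat bounded incompressible flows of small mean drift with control in every direction. Here the flow is unbounded and the control is degenerate, and we must show that the reference produces no flux across energy levels. Controllability results for conservative or nonwandering drifts under bracket conditions, such as [14], [15], contain no such forcing. For short time shifts we adapt a value function argument from [16].

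## II. A class of nonlinear port-Hamiltonian systems

We consider systems in the Byrnes–Isidori form
$$
\begin{aligned}
\Gamma^{-1}\dot y&=-Dy-K^\top\nabla h(\eta)+u,\\
\dot\eta&=S\nabla h(\eta)+Ky,
\end{aligned}\tag{1}
$$
with state $x=(y,\eta)\in\mathbb R^m\times\mathbb R^d$. The matrices are constant, $\Gamma=\Gamma^\top>0$, $D+D^\top\ge0$ and $S=-S^\top$. The function $h\in C^\infty(\mathbb R^d)$ is non-negative. The Hamiltonian $H(x)=\frac12y^\top\Gamma^{-1}y+h(\eta)$ satisfies
$$
\tfrac{\mathrm d}{\mathrm dt}H(x)=u^\top y-y^\top Dy.\tag{2}
$$
The following two assumptions hold throughout.

**(A1)** There are $k>1$, $\nu>-1$ and dilations $\Delta_A=\operatorname{diag}(A^{n_1},\dots,A^{n_d})$, with real $n_i>0$, such that
$$
\Delta_AK=AK,\qquad \Delta_AS\Delta_A=A^{k-\nu}S\qquad(A>0).\tag{3}
$$
As $A\to\infty$, the functions $h_A(z):=A^{-k}h(\Delta_Az)$ converge with all derivatives, locally uniformly on $\mathbb R^d\setminus\{0\}$, to a positive function $h_\infty$.

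For $1\le A\le\infty$ let $X_A:=S\nabla h_A$, and let $\Phi^A_s$ be its flow. It preserves $h_A$ and the Lebesgue measure $|\cdot|$. We regard the columns $K_i$ of $K$ as constant vector fields.

**(A2)** At every $z\ne0$, the vectors $K_1,\dots,K_m$ and the iterated Lie brackets of $X_\infty,K_1,\dots,K_m$ of length at least two span $\mathbb R^d$.

For linear systems, (A2) is the Kalman condition for the internal dynamics.

Put $h_\infty(0)=0$. From (A1) we obtain
$$
h_\infty\circ\Delta_b=b^kh_\infty,\qquad \Phi^\infty_s\circ\Delta_b=\Delta_b\circ\Phi^\infty_{b^\nu s}\qquad(b>0).\tag{4}
$$
Thus frequencies scale with the $\nu$-th power of the amplitude. We call the system *anharmonic* if $\nu\neq0$.

Every $\eta\ne0$ equals $\Delta_Az$ with $h_\infty(z)=1$, and $K^\top\nabla h(\Delta_Az)=A^{k-1}K^\top\nabla h_A(z)$. Hence $h/h_\infty\to1$ at infinity and $\|K^\top\nabla h\|\le C(1+h)^{1-1/k}$. It follows that $h_A\to h_\infty$ locally uniformly on $\mathbb R^d$, and that the sublevel sets of $h_A$ are bounded uniformly in $A\ge1$. Moreover, the *amplitude* $\rho:=(1+h(\eta))^{1/k}$ satisfies
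$$
|\dot\rho|\le C\|y\|.\tag{5}
$$
The substitution $\eta=\Delta_Az$, $t=t_0+A\tau$ turns the internal dynamics into
$$
\tfrac{\mathrm d}{\mathrm d\tau}z=\Lambda X_A(z)+Ky,\qquad\Lambda:=A^{1+\nu},\tag{6}
$$
where $\Lambda\to\infty$ as $A\to\infty$.

**Example II.1.** Consider masses $M_0,\dots,M_n$ on a line, $n\ge1$. The force $u$ acts on mass $0$, whose velocity is $y$. Spring $i$ joins masses $i-1$ and $i$, and has elongation $q_i$ and potential $U_i(q_i)$. The $U_i$ are non-negative polynomials of the same even degree $k\geq2$, with leading coefficients $c_i>0$. The *free* chain has springs $1,\dots,n$. In the *anchored* chain, a further spring $n+1$ joins mass $n$ to a wall.

With the momenta $p_1,\dots,p_n$ and $\eta=(q,p)$, the chain has the form (1) with
$$
h=\sum_iU_i(q_i)+\sum_{i=1}^n\frac{p_i^2}{2M_i},\qquad K=-\partial_{q_1}.
$$
Assumption (A1) holds with $\Delta_A(q,p)=(Aq,A^{k/2}p)$ and $\nu=k/2-1$. Omitting coordinates that do not exist, we have
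$$
\operatorname{ad}_{\partial_{q_i}}^{k-1}X_\infty=k!\,c_i(\partial_{p_{i-1}}-\partial_{p_i}),\qquad
[\partial_{p_i},X_\infty]=\frac{\partial_{q_i}-\partial_{q_{i+1}}}{M_i}.
$$
Starting from $\partial_{q_1}$, these formulas generate all coordinate fields, so (A2) holds. For the free chain, $S$ is invertible. For the anchored chain, $\ker S$ is spanned by the gradient of the total length $\sum_iq_i$.

## III. Problem formulation

A *funnel* is a function $\psi\in W^{1,\infty}([0,\infty),\mathbb R)$ with $\inf\psi>0$. A *reference* is a function $y_{\rm ref}\in W^{1,\infty}([0,\infty),\mathbb R^m)$. The objective is
$$
\|e(t)\|<\psi(t)\quad\text{for all }t\ge0,\qquad e:=y-y_{\rm ref}.
$$
We call $y_{\rm ref}$ *trackable* if, for every funnel and every initial state with $\|e(0)\|<\psi(0)$, some solution with bounded input and bounded state meets this objective.

Let $P$ be the orthogonal projector onto $\ker S$. The components of $P\eta$ are the linear Casimir functions of the zero dynamics. In what follows, $\mathcal R$ denotes a set of references that is bounded in $W^{1,\infty}$. We call it *drift-free* if
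$$
\lim_{L\to\infty}\ \sup_{r\in\mathcal R,\ t_0\ge0}\ \frac1L\Big\|\int_{t_0}^{t_0+L}PKr(t)\,\mathrm dt\Big\|=0 .
$$
A single reference is identified with a one-element set.

**Lemma III.1.** *A trackable reference is drift-free.*

*Proof.* We have $P\dot\eta=PKy$. A bounded solution in a constant funnel $\psi$ therefore gives
$$
\Big\|\int_{t_0}^{t_0+L}PKy_{\rm ref}\,\mathrm dt\Big\|\le2\|\eta\|_\infty+L\|K\|\psi .
$$
Divide by $L$, let $L\to\infty$, and then let $\psi\to0$. ∎

For linear systems the converse fails.

**Example III.2.** Let $h=\frac12\eta^\top Q\eta$ with $Q>0$, and let $S\ne0$. Choose a sinusoidal solution $\bar\eta\neq0$ of $\dot{\bar\eta}=SQ\bar\eta$ with nonzero frequency. The reference $y_{\rm ref}=K^\top Q\bar\eta$ is drift-free, and it is nonzero by the Kalman condition. In a constant funnel,
$$
\tfrac{\mathrm d}{\mathrm dt}\,\bar\eta^\top Q\eta=y_{\rm ref}^\top y\ge\|y_{\rm ref}\|^2-\psi\|y_{\rm ref}\| .
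$$
For small $\psi$ the right-hand side has positive mean. Every solution in that funnel is then unbounded.

We now formulate a nonlinear condition that excludes this effect. For $1\le A\le\infty$ put
$$
G_A:=\mathbf 1_{\{1\le h_A\le5\}}\nabla h_A,\qquad U^A_sg:=g\circ\Phi^A_s .
$$

**Definition III.3.** The set $\mathcal R$ is *nonresonant* if, for every $\theta>0$, the quantity
$$
W(A,\theta):=\sup_{r\in\mathcal R,\ t_0\ge0}\Big\|\int_0^\theta r(t_0+A\tau)^\top K^\top U^A_{\Lambda\tau}G_A\,\mathrm d\tau\Big\|_{L^1(\mathbb R^d)}\tag{7}
$$
tends to zero as $A\to\infty$.

**Remark III.4.** Take an unforced internal oscillation with energy between $E$ and $5E$, and compute the work of the reference against its force $K^\top\nabla h$ over a time $\theta E^{1/k}$. Nonresonance says that the phase space mean of the absolute value of this work is $o(E)$. The forced motion does not enter the definition. For $h=\frac12\eta^\top Q\eta$, the condition in [1] is boundedness of $\int_0^te^{SQ(t-\tau)}Ky_{\rm ref}(\tau)\,\mathrm d\tau$. It implies $W(A,\theta)=O(1/A)$.

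## IV. Funnel MPC with energy-based stage costs

Write $\xi=\|e\|/\psi$. For an activation threshold $a\in[0,1)$, let
$$
\gamma(\xi)=\begin{cases}0,&\xi\le a,\\ \xi^2/(1-\xi^2),&a<\xi<1,\\ \infty,&\xi\ge1.\end{cases}
$$
This function is non-decreasing and lower semicontinuous. With weights $\lambda,\mu\ge0$, we use the stage cost $\gamma(\xi)+\lambda u^\top y+\mu H(x)$. For $\mu=0$, this cost and the following algorithm are those of [1].

**Algorithm IV.1.** Choose a time shift $\delta>0$, a horizon $T\ge\delta$ and a control bound $\Theta>0$. Set $\hat t=0$.

1. Measure $x(\hat t)$.
2. Among the solutions of (1) starting from this state, find a minimizer of
$$
\int_{\hat t}^{\hat t+T}\gamma(\xi)+\lambda u^\top y+\mu H(x)\,\mathrm dt\quad\text{subject to}\quad\|u\|_\infty\le\Theta.\tag{8}
$$
3. Apply its input on $[\hat t,\hat t+\delta)$, replace $\hat t$ by $\hat t+\delta$, and repeat.

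By (2), the functional in (8) differs by a constant from
$$
\int_{\hat t}^{\hat t+T}\ell(t,x(t))\,\mathrm dt+\lambda H(x(\hat t+T)),\qquad \ell:=\gamma(\xi)+\lambda y^\top Dy+\mu H\ge0.\tag{9}
$$

**Lemma IV.2.** *Suppose that an input bounded by $\Theta$ achieves $\xi<1$ on $[\hat t,\hat t+T]$. Then (8) has a minimizer, and every minimizer achieves $\xi<1$ on this interval.*

*Proof.* We argue as in [1], [5]. By (2) and properness of $H$, the states along a minimizing sequence are uniformly bounded and uniformly Lipschitz. Along a subsequence, the states converge uniformly and the inputs converge weak-$*$. The limit solves (1) and respects the control bound. By Fatou's lemma it minimizes (9).

The minimum is finite. Since $\xi$ is Lipschitz along a minimizer, $\gamma(\xi)$ would not be integrable if $\xi$ reached $1$. ∎

## V. Initial and recursive feasibility

Fix a funnel $\psi$ and a nonresonant set $\mathcal R$, and put $\beta=\frac12\inf\psi$. By (5), there is $C_0\ge1$ such that
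$$
|\dot\rho|\le C_0\quad\text{whenever }y_{\rm ref}\in\mathcal R\text{ and }\|e\|\le\psi.\tag{10}
$$
Unless indicated otherwise, the positive constants $c,C$ depend only on these data and on the system.

We begin with an inequality of isoperimetric type. Its proof uses the standard commutator maps, cf. [17]. We include it because uniformity in $A$ is needed.

**Lemma V.1.** *On $\mathbb R\times\mathbb R^d$ let $Z_0=\partial_s+X_A$ and $Z_i=K_i$, $1\le i\le m$. Put $\mathcal C=[0,1]\times\{\frac14\le h_\infty\le3\}$. There are $\alpha\in(0,1)$ and $v_0,C>0$ such that, for all large $A$,*
$$
\|w\|_{L^1}\le C\,|\{w\ne0\}|^\alpha\sum_{i=0}^m\|Z_iw\|_{L^1}
$$
*for every Lipschitz function $w$ supported in $\mathcal C$ with $|\{w\ne0\}|\le v_0$.*

*Proof.* Put $N=d+1$. By (A1) and (A2), finitely many balls $\mathcal B$ cover $\mathcal C$, on each of which certain brackets $B_1,\dots,B_N$ of the $Z_i$ form a frame, uniformly for large $A$. Let $j_l\ge1$ be the length of $B_l$, and let $j$ bound all these lengths.

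The iterated group commutator associated with a bracket $B$ of length $i$, with flow times $\pm t$, has the Taylor expansion $\mathrm{id}+t^iB+O(t^{i+1})$; see [18]. Substituting $t=\vartheta^{1/j_l}$ gives maps $F^l_\vartheta$ with
$$
\partial_\vartheta F^l_\vartheta=B_l+O(\vartheta^{1/j}),\qquad \mathrm DF^l_\vartheta=I+O(\vartheta).
$$
The remainders are uniform in $A$, because the fields converge with all derivatives.

For $\vartheta\in(0,\varepsilon)^N$ set $F_\vartheta=F^1_{\vartheta_1}\circ\dots\circ F^N_{\vartheta_N}$. At a point $p\in\mathcal B$, the derivative of $\vartheta\mapsto F_\vartheta(p)$ differs from $(B_1(p),\dots,B_N(p))$ by $O(\varepsilon^{1/j})$. For small $\varepsilon$ this map is therefore injective, and its Jacobian has absolute value at least some $c>0$.

Choose $\varepsilon^N=2|\{w\ne0\}|/c$, which is small if $v_0$ is small. Then $w(F_\vartheta(p))=0$ for at least half of the parameters $\vartheta$. Consequently,
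$$
\int_{\mathcal B}|w|\le\frac2{\varepsilon^N}\int_{(0,\varepsilon)^N}\int_{\mathcal B}|w-w\circ F_\vartheta|\,\mathrm dp\,\mathrm d\vartheta\le C\varepsilon^{1/j}\sum_i\|Z_iw\|_{L^1}.
$$
The last step holds because $F_\vartheta$ consists of a bounded number of volume-preserving flows of the $Z_i$, each of duration at most $\varepsilon^{1/j}$. Sum over the balls and take $\alpha=1/(Nj)$. ∎

The next lemma is the central step. From every state of high energy, a small tracking error can remove a fixed fraction of the energy, however large the reference is.

**Lemma V.2.** *There are $A_0,\tau_0\ge1$ with the following property. Let $r\in\mathcal R$, $t_0\ge0$ and $h(\eta_0)=A^k$ with $A\ge A_0$. Then there is a measurable $e$ with $\|e\|_\infty\le\beta$ such that the solution of*
$$
\dot\eta=S\nabla h(\eta)+K(r+e),\qquad\eta(t_0)=\eta_0,
$$
*reaches $\{h\le\frac23A^k\}$ no later than $t_0+\tau_0A$.*

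*Proof.* Suppose not. Then for each $\tau_0\ge2$ there is a sequence of counterexamples with $A\to\infty$. Fix $\tau_0$ and one counterexample with large $A$. We use the variables (6), put $z_0=\Delta_A^{-1}\eta_0$, and abbreviate $r(t_0+A\tau)$ by $r$. A *trajectory* is a solution of (6) with $y=r+e$ and $\|e\|_\infty\le\beta$. By (10), trajectories do not blow up in either time direction.

All trajectories from $z_0$ satisfy $h_A>\frac23$ on $[0,\tau_0]$. By Gronwall's lemma and (10), there is $\varepsilon>0$, depending on the counterexample, such that all trajectories with $\|z(0)-z_0\|<2\varepsilon$ satisfy
$$
\tfrac12\le h_A\le C(\tau_0)\ \text{ on }[0,\tau_0],\qquad h_A\le2\ \text{ on }[0,\tau_1].\tag{11}
$$
Here $\tau_1\in(0,1]$ is independent of $A$ and $\tau_0$.

Following [13], we describe reachable sets by a Lipschitz function. Let
$$
\sigma(\tau,z)=\inf\{\|\tilde z(0)-z_0\|:\ \tilde z\text{ is a trajectory with }\tilde z(\tau)=z\}.
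$$
The backward solution maps are locally Lipschitz uniformly in $e$, so $\sigma$ is locally Lipschitz. It is non-increasing along trajectories.

Let $\phi:[0,\infty)\to[0,1]$ be Lipschitz, non-increasing and zero on $[2\varepsilon,\infty)$. Then $w=\phi(\sigma)$ is Lipschitz and non-decreasing along trajectories, and (11) holds on its support. Differentiating along trajectories with constant $e$ gives, almost everywhere,
$$
\zeta:=\partial_\tau w+(\Lambda X_A+Kr)\cdot\nabla w\ge\beta\|K^\top\nabla w\|.\tag{12}
$$
Since $r$ is bounded and the vector fields are divergence-free, it follows that
$$
|\partial_\tau w+\Lambda X_A\cdot\nabla w|\le C\zeta,\qquad
\int_\tau^{\tau'}\!\!\int\zeta=\int w(\tau')-\int w(\tau).\tag{13}
$$

*Step 1: the reachable set attains a definite volume.* In the fast time $s=\Lambda\tau$, put
$$
V(s)=|\{z:\sigma(s/\Lambda,z)<\varepsilon\}|.
$$
This function is positive, and it is non-decreasing because the flow with $e=0$ preserves volume. We claim that
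$$
V(\Lambda\tau_1)\ge v\tag{14}
$$
for some $v>0$ independent of $A$, $\tau_0$ and $\varepsilon$.

We may assume $V(\Lambda\tau_1)\le v_0$. Let $0\le s_1<s_2\le\min\{s_1+1,\Lambda\tau_1\}$, and take $\phi$ vanishing on $[\varepsilon,\infty)$. After a translation in $s$, apply Lemma V.1 to $w$ multiplied by trapezoidal cutoffs that approximate $\mathbf 1_{[s_1,s_2]}$. In the limit, the derivative of the cutoff contributes the integrals of $w$ at the two end times. The other terms are estimated by (12) and (13), with $\mathrm ds=\Lambda\,\mathrm d\tau$. Letting $\phi$ increase to $\mathbf 1_{[0,\varepsilon)}$, we obtain
$$
\Big(\int_{s_1}^{s_2}V\,\mathrm ds\Big)^{1-\alpha}\le C\Big(V(s_1)+\Lambda\big(V(s_2)-V(s_1)\big)\Big).\tag{15}
$$

First take $s_1=0$. The function $I(s)=\int_0^sV$ satisfies $I^{1-\alpha}\le C\Lambda I'$ almost everywhere on $(0,1)$. Hence
$$
V(1)^\alpha\ge I(1)^\alpha\ge\frac{\alpha}{C\Lambda}.
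$$
We may suppose that $v_0$ was chosen with $Cv_0^\alpha\le\frac12$. For integers $1\le j\le\Lambda\tau_1-1$, inequality (15) then gives
$$
V(j+1)\ge V(j)(1+b_j),\qquad b_j:=\frac1{2C\Lambda V(j)^\alpha}\le\frac1{2\alpha}.
$$
On $[0,1/(2\alpha)]$ we have $(1+b)^\alpha\ge1+cb$. Thus $V(j+1)^\alpha\ge V(j)^\alpha+c/(2C\Lambda)$. Summation proves (14).

*Step 2: the reference produces no flux across energy levels.* From now on fix $\phi$ with $\phi=1$ on $[0,\varepsilon]$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and zero on $[5,\infty)$. Since $X_A\cdot\nabla h_A=0$, integration by parts gives
$$
\Big[\int\chi(h_A)w\Big]_\tau^{\tau'}
=\int_\tau^{\tau'}\!\!\int\chi(h_A)\zeta+\int_\tau^{\tau'}\!\!\int w\,\chi'(h_A)\,r^\top K^\top G_A.\tag{16}
$$
We claim that the last term tends to zero as $A\to\infty$, uniformly for $0\le\tau\le\tau'\le\tau_0$.

By (11) and (13), $\int_0^{\tau_0}\!\int\zeta\le C(\tau_0)$. Moreover, (13) shows that $w$ is transported by the *unforced* flow, up to an error controlled by its growth:
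$$
\big\|w(\tau+\vartheta)\circ\Phi^A_{\Lambda\vartheta}-w(\tau)\big\|_{L^1}\le C\int_\tau^{\tau+\theta}\!\!\int\zeta,\qquad0\le\vartheta\le\theta .
$$
Consider the last term of (16) on an interval $[\tau,\tau+\theta]$. At time $\tau+\vartheta$, substitute $z\mapsto\Phi^A_{\Lambda\vartheta}(z)$, which leaves $\chi'(h_A)$ unchanged. Then replace $w(\tau+\vartheta)\circ\Phi^A_{\Lambda\vartheta}$ by $w(\tau)$. The error is at most $C\theta\int_\tau^{\tau+\theta}\!\int\zeta$. The remaining expression is at most $CW(A,\theta)$ in absolute value, because $0\le w\le1$.

Divide a general interval into pieces of length $\theta$ and one shorter piece. The last term of (16) is then bounded in absolute value by
$$
C(\tau_0)\,\theta+C\frac{\tau_0}{\theta}W(A,\theta).
$$
Letting first $A\to\infty$ and then $\theta\to0$ proves the claim.

*Step 3: contradiction.* Use (16) from time $\tau_1$ on, with $\chi=0$ on $[3,\infty)$. By (11) and (14),
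$$
\int_{\{h_A\le3\}}w(\tau)\ge v-o(1),\qquad\tau_1\le\tau\le\tau_0 .
$$
Next use (16) on $[0,\tau_0]$, with $\chi=1$ on $[0,4]$. By (12),
$$
\int_0^{\tau_0}\!\!\int_{\{h_A\le4\}}\|K^\top\nabla w\|\le\beta^{-1}|\{h_A\le5\}|+o(1)\le C_*+o(1),
$$
where $C_*$ is independent of $\tau_0$.

Let $\bar w_{\tau_0}$ be a weak-$*$ limit point in $L^\infty$ of $\tau_0^{-1}\int_0^{\tau_0}w\,\mathrm d\tau$ as $A\to\infty$. Put $O=\{0<h_\infty<4\}$. Then
$$
0\le\bar w_{\tau_0}\le1,\qquad\int_O\bar w_{\tau_0}\ge\frac v2,\qquad\bar w_{\tau_0}=0\ \text{ on }\{h_\infty<\tfrac12\}.\tag{17}
$$
For every $g\in C_c^\infty(O)$ we also have
$$
\Big|\int\bar w_{\tau_0}\,K_i\cdot\nabla g\Big|\le\frac{C_*\|g\|_\infty}{\tau_0},\qquad
\int\bar w_{\tau_0}\,X_\infty\cdot\nabla g=0 .
$$
For the second statement, note that $\Lambda\int_0^{\tau_0}\!\int g\,X_A\cdot\nabla w$ is bounded independently of $A$ by (13).

Finally, let $\bar w$ be a weak-$*$ limit point of $\bar w_{\tau_0}$ as $\tau_0\to\infty$. It satisfies (17). As a distribution on $O$, it is annihilated by $X_\infty$ and the $K_i$, hence by all their brackets. By (A2) it is locally constant. Every $z\in O$ is joined within $O$ to $\{h_\infty<\frac12\}$ by the curve $b\mapsto\Delta_bz$, $b\le1$. Thus $\bar w=0$ on $O$, contrary to (17). ∎

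We next construct comparison inputs for the optimal control problem.

**Lemma V.3.** *There is $C_1\ge1$ such that, for all $T,\bar\rho\ge1$, there are $\kappa\in(0,1]$ and $\Theta_0>0$ with the following property. Let $y_{\rm ref}\in\mathcal R$, and consider a state at a time $t_0\geq0$ with $\xi(t_0)<1$ and $\rho_0:=\rho(t_0)\le\bar\rho$. Then some input on $[t_0,t_0+T]$, bounded by $\Theta_0$, achieves*

*(i) $\xi(t)=\max\{0,\xi(t_0)-(t-t_0)/\kappa\}$ on $[t_0,t_0+\kappa]$, and $\xi\le\frac12$ afterwards;*

*(ii) $\rho\le C_1\rho_0$ throughout, and $\rho(t)\le C_1$ for $t\ge t_0+C_1\rho_0$.*

*Proof.* On $[t_0,t_0+\kappa]$, keep the direction of $e$ fixed and prescribe its norm by (i). At $t_1=t_0+\kappa$ we have $e=0$ and $\rho\le\rho_0+C_0$.

From $t_1$ on, define a measurable error $\tilde e$ by repeating the following rule. If $h\ge A_0^k$, apply Lemma V.2 until the energy has dropped by the factor $\frac23$. Otherwise use $\tilde e=0$ for one unit of time. The bounds on the durations of consecutive descents form a geometric series. Hence $\{h<A_0^k\}$ is reached within time $C\rho_0$, and all later excursions from this set have uniformly bounded duration. By (10), property (ii) holds for this trajectory, with a constant independent of $T$, $\bar\rho$ and $\kappa$.

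Extend $\tilde e$ by zero before $t_1$, and put $e(t)=\kappa^{-1}\int_{t-\kappa}^t\tilde e$ for $t\ge t_1$. Then
$$
e(t_1)=0,\qquad\|e\|\le\beta,\qquad\|\dot e\|\le\frac{2\beta}\kappa,\qquad\Big\|\int_{t_1}^t(e-\tilde e)\Big\|\le\beta\kappa .
$$
By (10), the internal trajectories for $e$ and $\tilde e$ stay in a compact set depending only on $T$ and $\bar\rho$. Gronwall's lemma bounds their distance by $C(T,\bar\rho)\kappa$. Choose $\kappa$ so small that their amplitudes differ by at most $1$. This gives (ii) with a uniform $C_1$. The first equation of (1) now defines $u$ and bounds it in terms of $T$ and $\bar\rho$. ∎

**Theorem V.4.** *Assume (A1) and (A2). Let $\psi$ be a funnel and let $\mathcal R$ be nonresonant. There is $c_0\in(0,1)$ such that the following holds. Fix $E_0>0$, $\xi_0\in[0,1)$, $a\in[0,1)$ and the weights $\lambda,\mu$, and consider either of the cases*

*(a) $\mu=0$, $\lambda>0$ and $(1-c_0)T\le\delta\le T$;*

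*(b) $\mu>0$, $\lambda\ge0$, and $\delta>0$ is arbitrary but fixed.*

*Then for every sufficiently large $T$ there is $\Theta_0$ such that Algorithm IV.1 is initially and recursively feasible for all $\Theta\ge\Theta_0$, all $y_{\rm ref}\in\mathcal R$ and all initial states with $h(\eta(0))\le E_0$ and $\|e(0)\|\le\xi_0\psi(0)$. For every choice of minimizers, the closed-loop state is bounded, $\|u\|_\infty\le\Theta$, and $\|e(t)\|<\psi(t)$ for all $t\ge0$.*

*Proof.* Constants may now also depend on $\lambda$ and $\mu$, but not on $T$ or $\Theta$. A star marks a minimizer at time $\hat t$.

*Case (a).* Put $c_0=1/(8C_0C_1)$, and take $\kappa,\Theta_0$ from Lemma V.3 with $\bar\rho=T$. We show by induction that
$$
\xi(\hat t)<1,\qquad\rho(\hat t)\le\frac T{4C_1}\tag{18}
$$
at all sampling times. This holds at $\hat t=0$ for large $T$. If it holds at $\hat t$, then a minimizer exists by Lemmas V.3 and IV.2.

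Let $t_0$ minimize $\xi^*(t)+(t-\hat t)/\kappa$ over the horizon. Then $t_0<\hat t+\kappa$, and
$$
\xi^*(t)\ge\xi^*(t_0)-(t-t_0)/\kappa\qquad(t\ge t_0).
$$
For large $T$, (10) gives $\rho^*(t_0)\le T/(2C_1)$. Compare $x^*$ with the solution that follows it until $t_0$ and then uses Lemma V.3. Up to $t_0+\kappa$, the comparison solution has $\xi\le\xi^*$, so its funnel cost there is no larger. Its remaining running costs total at most $CT$. Its terminal energy is at most $C$, since $t_0+C_1\rho^*(t_0)\le\hat t+T$.

Optimality in (9) therefore yields $H(x^*(\hat t+T))\le CT$. Using (10) backwards in time and $k>1$, we obtain
$$
\rho^*(\hat t+\delta)\le(1+CT)^{1/k}+C_0c_0T\le\frac T{4C_1}
$$
for large $T$. Together with Lemma IV.2, this proves (18) at $\hat t+\delta$. Between sampling times the state is bounded by (10).

*Case (b).* Since $\mu>0$, we have $\rho^k\le C(1+\ell)$. Use the input of Lemma V.3 from $(t_0,x)$ for a time $L\le T$. Its funnel cost is at most $\gamma(\xi(t_0))+L/3$. Its other costs in (9), including the terminal cost, total at most $C(\rho_0^{k+1}+L)$. The whole cost is thus at most
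$$
C_2\big((1+\ell(t_0,x))^{1+1/k}+L\big),\tag{19}
$$
where $C_2$ is independent of $T$ and $\bar\rho$.

Take $\bar\rho=(1+2C_2/\mu)^{1/k}+C_0T$ and the corresponding $\Theta_0$. Let $J(\hat t)$ be the optimal value of (9) along the closed loop. We show by induction that
$$
J(\hat t)\le2C_2T.\tag{20}
$$
At $\hat t=0$ this follows from (19) for large $T$.

Assume (20). Then $h(\eta^*)\le2C_2/\mu$ somewhere on the horizon, so $\rho^*\le\bar\rho$ everywhere on it by (10). Hence (19) applies at every point of $x^*$.

Let $Y(L)$ be the cost of $x^*$ on the last $L$ time units of the horizon, including the terminal cost. Then $Y'(L)$ is the value of $\ell$ at time $\hat t+T-L$. Tails of minimizers are optimal, so
$$
Y(L)\le C_2\big((1+Y'(L))^{1+1/k}+L\big)\quad\text{for almost all }L\in(0,T).
$$
Consequently, $\tilde Y(L)=Y(L)-C_2L$ satisfies $\tilde Y'\ge c\,\tilde Y^{k/(k+1)}$ wherever $\tilde Y$ exceeds a certain constant. If $\tilde Y(1)$ exceeded that constant, integration would give $\tilde Y(T)\ge c\,(T-1)^{k+1}$. This contradicts (20) for large $T$. Therefore $Y(1)\le C$, and $\ell\le C$ at some time $t'\in[\hat t+T-1,\hat t+T]$.

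Let $T\ge\delta+1$. Follow $x^*$ from $\hat t+\delta$ to $t'$, and then use Lemma V.3. This solution is feasible for the next problem, and (19) gives
$$
J(\hat t+\delta)\le J(\hat t)-\int_{\hat t}^{\hat t+\delta}\ell(t,x^*(t))\,\mathrm dt+C_3,
$$
where $C_3$ depends on $\delta$ but not on $T$.

If the integral is at least $C_3$, then (20) persists. Otherwise $\ell\le C_3/\delta$ at some time in $[\hat t,\hat t+\delta]$. Applying (19) there bounds $J(\hat t)$, and we obtain
$$
J(\hat t+\delta)\le2C_3+C_2\big((1+C_3/\delta)^{1+1/k}+T\big)\le2C_2T
$$
for large $T$. This completes the induction. The closed loop satisfies $\rho\le\bar\rho$, and Lemma IV.2 gives the remaining assertions. ∎

**Remark V.5.** No system satisfying (A1) and (A2) has bounded-input bounded-state stable internal dynamics. Indeed, apply Lemma V.3 with $-S$ in place of $S$, with $\mathcal R=\{0\}$ and with a constant funnel, and reverse time. It follows that every internal state is reached from the compact set $\{\rho\le C_1\}$ by an output with $\|y\|_\infty\le\psi$.

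## VI. Absence of resonance

We now verify Definition III.3 for anharmonic systems that satisfy one of the following conditions.

**(C1)** $PK=0$. This holds, for instance, if $S$ is invertible.

**(C2)** $h=h_\infty$ outside a compact set.

**(C3)** $\operatorname{rk}S=2$, and $X_\infty$ vanishes only on a null set.

We use Wiener's theorem [19] in the following form. If $f$ is orthogonal to all eigenvectors of a strongly continuous unitary group $U_s$, then $L^{-1}\int_{-L}^L|\langle U_sf,g\rangle|\,\mathrm ds\to0$ as $L\to\infty$, for every $g$.

**Lemma VI.1.** *Let $\nu\ne0$, and assume one of (C1)–(C3). Then every drift-free set $\mathcal R$ is nonresonant.*

*Proof.* The group $U^\infty_s$ on $L^2(\mathbb R^d)$ has no nonzero eigenfrequency, by a dilation argument familiar from spectral theory. Suppose that $U^\infty_sg=e^{\mathrm i\omega s}g$ with $g\ne0$ and $\omega\ne0$. By (4), $g\circ\Delta_b$ is an eigenfunction with frequency $\omega b^{-\nu}$ for each $b>0$. This gives uncountably many orthogonal nonzero vectors in a separable space, which is impossible.

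Let $\Pi_A$ be the orthogonal projector onto the $U^A$-invariant functions. By the ergodic theorem, $\Pi_AG_A$ is the time average of $G_A$. The time average of the velocity $S\nabla h_A$ along a bounded orbit is zero, so $\Pi_AG_A$ takes values in $\ker S$. Its contribution to the integral in (7) is therefore
$$
\Big(\frac1A\int_{t_0}^{t_0+\theta A}PKr\,\mathrm dt\Big)^{\!\top}\Pi_AG_A .
$$
This tends to zero uniformly, since $\mathcal R$ is drift-free.

Next we show that
$$
K^\top\Pi_AG_A\to K^\top\Pi_\infty G_\infty\quad\text{in }L^2.\tag{21}
$$
Under (C1), both sides vanish. Under (C2), they coincide for large $A$. Under (C3), the flows are Hamiltonian on the planes $z+\operatorname{im}S$. By the theorems of Sard and Fubini, almost every $z$ lies on a regular level of $h_\infty$ in its plane, hence on a non-constant periodic orbit. For large $A$, the $X_A$-orbit of $z$ returns to a short transversal on which $h_A$ is injective. It is thus periodic as well, and its period and time averages converge. Dominated convergence gives (21).

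It remains to treat $f_A=K^\top(G_A-\Pi_AG_A)$. By (A1) and (21), $U^A_sf_A\to U^\infty_sf_\infty$ in $L^2$ for every $s$. Hence the uniformly bounded functions
$$
\Xi_A(s)=\sum_{i,j=1}^m|\langle U^A_sf_{A,i},f_{A,j}\rangle|
$$
converge pointwise to $\Xi_\infty$. For every interval $I\subset[0,\infty)$ of length $L$, expanding the square gives
$$
\Big\|\frac1L\int_Ir(t_0+As/\Lambda)^\top U^A_sf_A\,\mathrm ds\Big\|_{L^2}^2\le\frac CL\int_{-L}^L\Xi_A(s)\,\mathrm ds .
$$
Substitute $s=\Lambda\tau$ in (7), and divide $[0,\theta\Lambda]$ into such intervals. The leftover piece contributes $O(L/\Lambda)$. All functions involved are supported in a fixed compact set, so
$$
\limsup_{A\to\infty}W(A,\theta)\le C\theta\Big(\frac1L\int_{-L}^L\Xi_\infty(s)\,\mathrm ds\Big)^{1/2}.
$$
The components of $f_\infty$ are orthogonal to the invariant functions, and there are no other eigenfunctions. By Wiener's theorem, the right-hand side tends to zero as $L\to\infty$. ∎

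**Theorem VI.2.** *Assume (A1) with $\nu\ne0$, (A2), and one of (C1)–(C3). Fix $a\in[0,1)$, $\lambda>0$ and $\mu\ge0$. For a reference $y_{\rm ref}$, the following statements are equivalent.*

*(i) $y_{\rm ref}$ is drift-free.*

*(ii) $y_{\rm ref}$ is trackable.*

*(iii) For every funnel and every initial state with $\|e(0)\|<\psi(0)$, there are $T,\delta,\Theta$ for which Algorithm IV.1 is initially and recursively feasible, keeps the error in the funnel and keeps the state bounded.*

*Under (C1), these statements hold for every reference.*

*Proof.* Lemma VI.1 and Theorem V.4 show that (i) implies (iii). Statement (iii) implies (ii) by definition, and (ii) implies (i) by Lemma III.1. Under (C1), every reference is drift-free. ∎

For periodic references, the additional hypotheses can be dropped at the cost of a null set of periods.

**Theorem VI.3.** *Assume only (A1) and (A2). For almost every $p>0$, every $p$-periodic reference of mean zero is nonresonant. It is therefore trackable, and Theorem V.4 applies to it.*

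*Proof.* Equip $\Sigma_n=\{2^{nk}\le h\le5\cdot2^{(n+1)k}\}$ with normalized Lebesgue measure, for large $n\in\mathbb N$. The functions
$$
F_n(t)=2^{-n(k-1)}(K^\top\nabla h)\circ\Phi^1_t
$$
are bounded in $L^2(\Sigma_n)$, uniformly in $n$ and $t$. Put $L_n=2^{n/2}$ and
$$
j_n(\omega)=\Big\|\frac1{L_n}\int_0^{L_n}e^{\mathrm i\omega t}F_n(t)\,\mathrm dt\Big\|_{L^2(\Sigma_n)} .
$$
Plancherel's theorem gives $\int j_n^2\,\mathrm d\omega\le C/L_n$, which is summable. Hence $j_n(\omega)\to0$ outside a null set $\mathcal N$. By invariance of the measure, $j_n(\omega)$ is unchanged if $[0,L_n]$ is translated.

For $2^n\le A<2^{n+1}$, the shell $\{A^k\le h\le5A^k\}$ is a subset of $\Sigma_n$ of comparable measure. Divide $[0,\theta A]$ into intervals of length $L_n$. For $r(t)=be^{\mathrm i\omega t}$ with $b\in\mathbb C^m$, the norm in (7) is then at most
$$
C\|b\|\big(\theta j_n(\omega)+L_n/A\big),
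$$
uniformly in $t_0$. It tends to zero if $\omega\notin\mathcal N$.

For almost every $p$, none of the frequencies $2\pi l/p$, $l\in\mathbb Z\setminus\{0\}$, lies in $\mathcal N$. By Fejér's theorem, a $p$-periodic reference of mean zero is a uniform limit of trigonometric polynomials with these frequencies. The norm in (7) is always at most $C\theta\|r\|_\infty$, so the claim follows. ∎

**Corollary VI.4.** *Consider the chains of Example II.1 with $k\ge4$. The following references are trackable, and Algorithm IV.1 tracks them as in Theorem V.4.*

*(i) For the free chain: every reference.*

*(ii) For the anchored chain, if $n=1$ or all $U_i(q)=c_iq^k$: every reference with $\sup_{t_0}|\int_{t_0}^{t_0+L}y_{\rm ref}\,\mathrm dt|=o(L)$. No other reference is trackable.*

*(iii) For every anchored chain: all periodic references of mean zero, for almost every period.*

*Proof.* The free chain satisfies (C1). The two cases in (ii) satisfy (C3) and (C2), respectively. Apply Theorems VI.2 and VI.3. ∎

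By Example III.2, statements (i) and (ii) fail for every chain with potentials $U_i(q)=c_iq^2$.

## VII. An example that requires prediction

Let $m=1$, $d=2$, $\Gamma=1$, $D=0$ and
$$
S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad K=\begin{bmatrix}1\\0\end{bmatrix},\qquad h(\eta)=(1+\|\eta\|^2)^{3/4}.
$$
Then (A1) holds with $\Delta_A=AI$, $k=\frac32$ and $\nu=-\frac12$. The second component of $[K,X_\infty]$ is
$$
-\tfrac32\|z\|^{-1/2}\Big(1-\frac{z_1^2}{2\|z\|^2}\Big)\ne0,
$$
so (A2) holds. Condition (C1) holds as well. Let $\psi\equiv\frac14$ and
$$
\mathcal R=\{r:\ r(0)=1,\ \|r\|_\infty\le1,\ \|\dot r\|_\infty\le1\}.
$$
By Lemma VI.1 and Theorem V.4, for each initial state with $y(0)=1$, a single choice of $T,\delta,\Theta$ makes funnel MPC succeed for all references in $\mathcal R$.

A *controller with preview* $T_p\ge0$ is any map from references to locally bounded inputs such that $u|_{[0,t]}$ depends only on $y_{\rm ref}|_{[0,t+T_p]}$. It may use the model and the initial state. Causal feedback laws, including the funnel controller, have preview zero.

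**Proposition VII.1.** *Let $T_p\ge0$. For all sufficiently large $N$, the following holds for the initial state $y(0)=1$, $\eta(0)=(N,0)$. For every controller with preview $T_p$, there is $y_{\rm ref}\in\mathcal R$ such that the error leaves the funnel or the input is unbounded.*

*Proof.* Write $\eta=R(\cos\vartheta,\sin\vartheta)$ with $\vartheta(0)=0$, and put $\Omega(R)=\frac32(1+R^2)^{-1/4}$. Then
$$
\dot R=y\cos\vartheta,\qquad\dot\vartheta=-\Omega(R)-\frac{y\sin\vartheta}R .
$$
Let $L=T_p+1$. Define $y_{\rm ref}=1$ on $[0,L]$ and $y_{\rm ref}(t)=\cos\vartheta(t-L)$ afterwards. Since $L>T_p$, this determines the reference and the solution successively on unit intervals. If there is a first time $t_*$ with $|e|=\frac14$ or $R=N/2$, keep the reference constant after $t_*+L$. Otherwise put $t_*=\infty$.

For large $N$, we have $|\dot\vartheta|\le1/(12L)$ before $t_*$. Hence $y_{\rm ref}\in\mathcal R$. Before $t_*$ we also have $|y-\cos\vartheta|\le\frac13$, and therefore $\dot R\ge\frac16+\frac12\cos2\vartheta$. It follows that
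$$
\frac{\mathrm d}{\mathrm dt}\Big(R+\frac{\sin2\vartheta}{4\Omega(R)}\Big)=\dot R-\tfrac12\cos2\vartheta+O(R^{-1/2})\ge\tfrac17 .
$$
The differentiated quantity equals $R+O(\sqrt R)$ and starts at $N$. Thus $R$ cannot reach $N/2$ while the error is in the funnel.

If the error never leaves the funnel, then $R\to\infty$ at a linear rate, and so $\vartheta\to-\infty$. Integrate $u=\dot y+\Omega(R)R\cos\vartheta$ over unit intervals that start at times with $\vartheta\in2\pi\mathbb Z$. These integrals tend to infinity, so $u$ is unbounded. ∎

Algorithm IV.1 has preview $T$. The proposition therefore also shows that the horizon in Theorem V.4 cannot, in general, be chosen independently of the initial energy.

## VIII. Conclusion

Under (A1) and (A2), a condition on the unforced zero dynamics guarantees feasibility of long-horizon funnel MPC, although the internal dynamics are nonlinear and unstable. For anharmonic systems satisfying one of (C1)–(C3), this gives an exact description of the trackable references, and the resonance obstruction of the linear theory disappears.

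The horizon and the control bound come from compactness arguments and are not explicit. The analysis also assumes global minimizers of (8). We have not decided whether (C1)–(C3) can be removed from Theorem VI.2, or whether the cost with $\mu=0$ permits arbitrary time shifts. Internal damping, state-dependent structure matrices and funnels that shrink to zero are not covered.
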